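# Random Offset Weights Break the First-Order Barrier for Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection algorithms for stochastic variational inequalities are often designed as discretizations of a constrained differential equation. On a general convex set, the known error bounds for such discretizations have order at most one. This paper shows that a random weight in the correction step gives a higher order. For every closed convex set in $\mathbb R^n$ and every bounded Lipschitz operator, a recursive prediction-correction algorithm using $N$ projections and operator evaluations on average has root mean square error $O(N^{-71/70})$. The exponent does not depend on the dimension, and the constant does not depend on the set. Two examples with a constant operator show that no deterministic algorithm exceeds order one in $\mathbb R^3$, and that no randomized algorithm does so uniformly in $n$.

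**AMS subject classifications:** 65K15, 65L70, 65C05, 49J40, 90C15

**Key words:** Stochastic variational inequality, projected dynamical system, prediction-correction algorithm, random offset weight, order barrier.

## 1. Introduction

Let $\xi$ be a random variable, let $\Omega\subset\mathbb R^n$ be non-empty, closed and convex, and put $F(x)=\mathbb E[T(x,\xi)]$. The stochastic variational inequality (SVI) asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0,\quad\forall x\in\Omega. \tag{1.1}$$

Its solutions are the rest points of the projected dynamical system [6]

$$\dot u(t)\in-F(u(t))-\mathcal N_\Omega(u(t)),\qquad u(0)=x^0. \tag{1.2}$$

Li, Cai and Han [12], building on [13], use (1.2) to design a resampling-free algorithm. With a sample average $\widehat T$ and the projection $\Pi$ onto $\Omega$, its basic form is

$$z^k=\Pi\big(x^k-h\widehat T(x^k)\big),\qquad x^{k+1}=z^k+\beta h\big(\widehat T(x^k)-\widehat T(z^k)\big).$$

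They recommend the offset weight $\beta=1/2$ because it imitates the trapezoidal formula, whose order exceeds that of Euler's method. They also test a random weight, and they ask how the weight should be selected dynamically. However, the order of the trapezoidal formula refers to smooth equations, whereas the right-hand side of (1.2) is discontinuous. This leaves a basic question: can any way of combining projections follow (1.2) with order greater than one?

The classical discretization is Moreau's catching-up algorithm [15]; see [2, 4] for later work. For a fixed convex set, Euler-type schemes have order one [1, 16, 19]. Higher order methods locate the switches among finitely many smooth constraints [17]. We know of no bound better than order one for a general convex set. For unconstrained Lipschitz equations, randomization raises the optimal order from $1$ to $3/2$ [5, 9, 11]. Those results require a Lipschitz right-hand side and do not cover (1.2).

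Our correction step comes from multilevel Monte Carlo [8] in its randomized form [14, 18], and recursion over time scales appears in [11]. The step size control follows the a posteriori estimates of [16]. The new ingredient is a geometric bound on the cost of the corrections, which needs no regularity of $\Omega$.

This paper makes three contributions.

1. We give a prediction-correction algorithm with random offset weights that has order $71/70$ on every closed convex set in every finite dimension (Theorem 3.1). The operator need not be monotone. For an SVI, one batch of samples serves the whole run (Corollary 3.1).

2. We show that large offsets at well separated time scales point in almost orthogonal directions. Consequently the corrections lose only a factor determined by $n$, while accuracy is gained at every scale (Proposition 3.1).

3. We prove that both randomization and a dimension-dependent constant are necessary (Theorems 4.1 and 4.2). In particular, no deterministic rule for the offset weight, adaptive or not, has order greater than one on general convex sets.

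Section 2 collects preliminaries and introduces the random weight. Section 3 states and analyzes the algorithm. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Basic notions and properties

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal N_\Omega$ for the normal cone. An *oracle call* is one evaluation of $\Pi$ or $F$. The task is to approximate $u(1)$ under the following standing assumption.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$ is closed and convex, $x^0\in\Omega$, and $F:\Omega\to\mathbb R^n$ is $1$-Lipschitz with $\|F\|\le1$.

Other constants and horizons reduce to this case by rescaling and concatenation.

**Lemma 2.1** ([3, Chapter III], [6]). *Problem (1.2) has a unique Lipschitz solution on $[0,\infty)$. Its right derivative $\dot u(t)$ is the projection of $-F(u(t))$ onto the tangent cone of $\Omega$ at $u(t)$. The distance between two solutions grows by at most the factor $e^r$ in time $r$.*

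It follows that $\|\dot u\|\le1$, $\|\dot u\|^2=-\langle F(u),\dot u\rangle$ and $\|\dot u(t+r)\|\le e^r\|\dot u(t)\|$. Hence

$$\psi(t):=\tfrac12\|\dot u(t)\|^2-t\quad\text{is non-increasing.} \tag{2.1}$$

Every point computed below is attached to a time. For two points attached to time $t$, set

$$d(x,y)=e^{-2t}\|x-y\|.$$

The *trajectory* started from a point $x$ at time $t$ equals $x$ at that time, and afterwards equals the solution with initial value $\Pi(x)$. For a trajectory $P$ we write $d(x,P)=d(x,P(t))$. The $d$-distance between two trajectories is non-increasing in time.

The next lemma combines Hoeffding's lemma with Ville's inequality; see [10].

**Lemma 2.2.** *Let $\beta_i\in[0,q]$ be adapted, with each $\beta_i$ independent of the past, and let $a_i$ be predictable. Put $M_k=\sum_{i\le k}a_i(\beta_i-\mathbb E\beta_i)$ and $V_k=\sum_{i\le k}a_i^2$. For $\theta\in\mathbb R$ and $L>0$,*

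$$\mathbb P\big(\exists k:\ \theta M_k>\theta^2q^2V_k+L\big)\le e^{-L}.$$

### 2.2. A random offset weight from the ODE perspective

Suppose that $y$ is a cheap prediction of the flow and that $z$ is a more accurate one, costing $q$ times as much, where $q\ge2$. We correct $y$ by the offset $z-y$:

$$x^+=y+\beta(z-y),\qquad \beta=\begin{cases}q-1/q&\text{with probability }1/q,\\0&\text{otherwise.}\end{cases} \tag{2.2}$$

Since $z$ is needed only when $\beta\ne0$, the expected cost merely doubles. For any trajectory $P$, put $g^P=d(z,P)^2-d(y,P)^2$. Since $\mathbb E\beta=1-q^{-2}$, we have the identity

$$d(x^+,P)^2=q^{-2}d(y,P)^2+(1-q^{-2})d(z,P)^2+(\beta-\mathbb E\beta)g^P+\beta(\beta-1)d(y,z)^2. \tag{2.3}$$

The cheap prediction keeps only the weight $q^{-2}$, and the third term is centered. The price is the last term, in which $0\le\beta(\beta-1)\le q^2$. At a given time scale it may cancel the whole gain. We therefore apply (2.2) recursively at many scales.

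## 3. The prediction-correction algorithm with random weights

Fix a large integer $q$ and set

$$J=900(n+1),\qquad R=q^{22},\qquad\tau=R^{-J},\qquad\epsilon_0=(2q)^{-2J}\tau^7.$$

Algorithm 3.1 advances time by $\tau$, and Algorithm 3.2 advances it by $R^j\tau$. The final output is $\widehat x=\Pi(\mathrm{PC}(J,x^0,\epsilon_0))$.

**Algorithm 3.1** ($\mathrm{STEP}(x,\epsilon)$)

1. Set $x_0=\Pi(x)$, $s=\tau^{3/2}$ and $m=\lceil(\tau^3/\epsilon)^{1/2}\rceil$.
2. Let $h_i=s/m$ for $i\le m$ and $h_i=(\tau-s)/m$ for $m<i\le2m$. For $i=1,\dots,2m$ compute
$$x_i=\Pi(x_{i-1}-h_iF(x_{i-1})),\qquad v_i=\frac{x_i-x_{i-1}}{h_i},\qquad\nu_i=-F(x_{i-1})-v_i.$$
3. If $\mathcal E:=\sum_ih_i^2(\langle\nu_i,v_i\rangle+h_i)\le\epsilon$, return $x_{2m}$. Otherwise double $m$ and go to step 2.

**Algorithm 3.2** ($\mathrm{PC}(j,x,\epsilon)$)

1. If $j=0$, return $\mathrm{STEP}(x,\epsilon)$.
2. *Prediction.* Set $y_0=x$ and $y_i=\mathrm{PC}(j-1,y_{i-1},\epsilon)$ for $i=1,\dots,R$.
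3. Draw a fresh weight $\beta$ from (2.2). If $\beta=0$, return $y_R$.
4. *Correction.* Set $z_0=x$ and $z_i=\mathrm{PC}(j-1,z_{i-1},\epsilon/q^2)$ for $i=1,\dots,R$. Return $y_R+\beta(z_R-y_R)$.

**Remark 3.1.** In [12] the weight lies in $[0,1]$ and multiplies a difference of operator values. Here it is occasionally large and multiplies the difference of two predictions.

For the analysis we define the points $z_i$ even when $\beta=0$. The calls then form a fixed tree. A call of *height* $j\ge1$ has $R$ prediction children and $R$ correction children, and the calls of height zero are the leaves.

We first study the leaves. In the next two lemmas, $C$ and the $O$-constants are absolute. Put $\Delta_k=\psi(k\tau)-\psi((k+2)\tau)\ge0$ for $0\le k<1/\tau$, so that $\sum_k\Delta_k\le5$.

**Lemma 3.1.** *Let $x$ be attached to time $k\tau$. Algorithm 3.1 terminates, and its output $x^+$ satisfies*

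$$d(x^+,P)^2\le d(x,P)^2+\epsilon \tag{3.1}$$

*for every trajectory $P$ started no later than $k\tau$. If $\epsilon\le\tau^7$ and $d(x,u)\le\tau^{5/2}$, it makes at most $C\tau\sqrt{(\tau+\Delta_k)/\epsilon}$ oracle calls.*

**Proof.** Let $t_i=k\tau+h_1+\dots+h_i$, and let $x(t)\in\Omega$ interpolate the $x_i$ linearly. We have $\|v_i\|\le1$ and $\nu_i\in\mathcal N_\Omega(x_i)$, so $\langle\nu_i,v_i\rangle\ge0$. Put $w=x(t)-P(t)$. For almost every $t\in(t_{i-1},t_i)$, the normal cone inequalities at $x_i$ and $P(t)$ give

$$\frac{d}{dt}\|w\|^2\le2(\|w\|+h_i)\|w\|+2\langle\nu_i,x_i-x(t)\rangle\le3\|w\|^2+h_i^2+2(t_i-t)\langle\nu_i,v_i\rangle.$$

Therefore, on any mesh,

$$d(x(t),P)^2\le d(x,P)^2+\mathcal E. \tag{3.2}$$

Put $\phi_i=\frac12\|v_i\|^2-t_{i-1}$. For $i\ge2$ we have $\langle\nu_{i-1},v_i\rangle\le0$, and hence

$$0\le\langle\nu_i,v_i\rangle\le\langle\nu_i-\nu_{i-1},v_i\rangle\le h_{i-1}+\langle v_{i-1}-v_i,v_i\rangle\le\phi_{i-1}-\phi_i. \tag{3.3}$$

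Also $\langle\nu_1,v_1\rangle\le1/4$. Thus $\sum_i\langle\nu_i,v_i\rangle\le C$ and $\mathcal E\le C\tau^2/m^2$. This proves termination and (3.1).

Under the additional hypotheses, $m\ge\tau^{-2}$. For the analysis, append $m$ more steps of length $s/m$. By (3.2), the extended polygon stays within $C\tau^{5/2}$ of $u$. Let $[a,a+s]$ be the interval covered by the first $m$ steps or by the appended steps, and put $f=F(u(k\tau))$. From $\|v_i\|^2=-\langle F(x_{i-1})+\nu_i,v_i\rangle$ and Lemma 2.1 we get

$$\int_a^{a+s}\|\dot x\|^2=-\langle f,x(a+s)-x(a)\rangle+O(\tau s),\qquad\int_a^{a+s}\|\dot u\|^2=-\langle f,u(a+s)-u(a)\rangle+O(\tau s).$$

Since $\tau^{5/2}=\tau s$, the two mean squared speeds differ by $O(\tau)$. Both $\phi_i$ and $\psi$ are non-increasing, so

$$\phi_m\le\psi(k\tau)+C\tau,\qquad\phi_{2m}\ge\psi((k+2)\tau)-C\tau.$$

Summing (3.3) separately over the two parts of the original mesh yields

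$$\mathcal E\le C\frac{s^2}{m^2}+\frac{\tau^2}{m^2}(\Delta_k+C\tau)\le C\frac{\tau^2(\tau+\Delta_k)}{m^2}.$$

This bounds the last value of $m$, and the costs of the trials form a geometric sum. □

**Lemma 3.2.** *The inputs and outputs of all calls lie within $d$-distance $(2qR)^J\sqrt{\epsilon_0}=\tau^{5/2}$ of $u$. The expected number of oracle calls is at most $C4^Jq^{67J}$.*

**Proof.** By (3.1), the inequality $|1-\beta|+\beta\le2q$ and induction, a call of height $j$ ends within $(2qR)^j\sqrt{\epsilon_0}$ of the trajectory started from its input. A point below the root accumulates at most $R$ such errors at each height $j<J$. Summing them proves the first claim.

There are $2^J$ leaves over each time cell. A leaf reached through $i$ correction edges has tolerance $q^{-2i}\epsilon_0$ and is executed with probability $q^{-i}$. By Lemma 3.1 and the Cauchy–Schwarz inequality, the expected cost is at most

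$$C2^J\sum_k\tau\sqrt{(\tau+\Delta_k)/\epsilon_0}\le C2^J\sqrt{6\tau/\epsilon_0}=\sqrt6\,C4^Jq^{67J}.\qquad\square$$

We now fix notation for the error analysis. The relation $A\lesssim B$ means $A\le(\ln q)^cB$ with $c$ depending only on $n$, and $q$ is always sufficiently large in terms of $n$. Since $J$ depends only on $n$, such inequalities may be iterated through the levels of the tree.

For a call $v$, denote its input, output and tolerance by $x_v$, $x_v^+$ and $\epsilon_v$. Let $O_v$ be the trajectory started from $x_v$. Give a prediction child $w$ the mass $\omega_w=q^{-2}$ and a correction child the mass $\omega_w=1-q^{-2}$. For a leaf, define

$$\Lambda(v)=\epsilon_v,\qquad D^P(v)=\epsilon_v+d(x_v,P)^2-d(x_v^+,P)^2\ge0.$$

For any other call, put $\delta_v=d(y_R,z_R)$ and $g_v^P=d(z_R,P)^2-d(y_R,P)^2$, and define

$$\Lambda(v)=q^2\delta_v^2+\sum_w\omega_w\Lambda(w),\qquad D^P(v)=\sum_w\omega_wD^P(w), \tag{3.4}$$

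where $w$ ranges over the children of $v$. Thus $\Lambda$ collects the tolerances and the prices in (2.3), while $D^P$ measures contraction toward $P$. Both are random.

A *string* $S$ is a sequence of consecutive prediction children of one call, a sequence of consecutive correction children of one call, or the root alone. We extend $\Lambda$ and $D^P$ to strings by plain summation. The $i$-th prediction child and the $i$-th correction child of a call are *twins*.

A trajectory is *admissible* for $S$ in two cases: it starts from the input of $S$, or it equals $O_{\tilde w}$, where $\tilde w$ is the twin of a call whose subtree contains $S$. In both cases it does not depend on the weights drawn in or below $S$.

**Lemma 3.3.** *There is an event $\mathcal G$, of probability at least $1-e^{-(\ln q)^2/2}$, on which the following holds. For every string $S$, with input $x$ and output $x^+$, and every admissible $P$,*

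$$\big|d(x^+,P)^2-d(x,P)^2\big|\lesssim\Lambda(S)+D^P(S)+q\Big(\sum_w(g_w^P)^2\Big)^{1/2}, \tag{3.5}$$

$$d(x^+,P)^2+D^P(S)\lesssim d(x,P)^2+q^2\Lambda(S). \tag{3.6}$$

*The sum runs over the non-leaf calls in or below $S$.*

**Proof.** Condition on the weights outside the subtrees of $S$. Process $S$ depth first while keeping a list of points with masses, beginning with $x$ and mass one. Entering a non-leaf call splits its input into two copies, with fractions $q^{-2}$ and $1-q^{-2}$ of its mass. A leaf advances one point. Leaving a non-leaf call reveals its weight and merges $y_R$ and $z_R$ into its output.

Let $m_w\le1$ be the mass entering the call $w$, and let $W$ be the mass-weighted sum of squared distances from the listed points to $P$. By (2.3), at every moment

$$W+D=d(x,P)^2+I+M. \tag{3.7}$$

Here $0\le I\le\Lambda(S)$, the quantity $D$ increases from $0$ to $D^P(S)$, and $M$ is the martingale with increments $m_wg_w^P(\beta_w-\mathbb E\beta)$. Put $V=\sum_wm_w^2(g_w^P)^2$.

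Apply Lemma 2.2 with $L=(\ln q)^2$ to all pairs $(S,P)$ and all $\theta=\pm2^i/\epsilon_0$ with integer $|i|\le(\ln q)^2$. The number of cases is polynomial in $q$, so all the bounds hold on an event $\mathcal G$ of the stated probability.

We have $\Lambda(S)\ge q^{-2J}\epsilon_0$. Together with Lemma 3.2, this shows that $(q\sqrt V+\Lambda(S))/\epsilon_0$ lies between two fixed powers of $q$. Taking $|\theta|$ within a factor two of $1/(q\sqrt V+\Lambda(S))$ gives

$$\max|M|\lesssim q\sqrt V+\Lambda(S).$$

Now (3.5) follows from (3.7) at the final moment.

Let $W^*=\max W$. Just before the merge at $w$, both points have mass at least $m_wq^{-2}$. Hence

$$m_w^2(g_w^P)^2\le2m_w^2\delta_w^2\big(d(y_R,P)^2+d(z_R,P)^2\big)\le2m_wq^2\delta_w^2W^*.$$

Thus $V\le2\Lambda(S)W^*$, and (3.7) yields

$$W^*+D^P(S)\lesssim d(x,P)^2+\Lambda(S)+q\sqrt{\Lambda(S)W^*}.$$

Young's inequality gives (3.6). □

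From now until Theorem 3.1 we work on $\mathcal G$. Apply (3.6) to a call $v$ and to the initial strings of its children. This gives

$$d(x_v^+,O_v)\lesssim q\sqrt{\Lambda(v)},\qquad d(y_i,O_v)+d(z_i,O_v)\lesssim q^2\sqrt{\Lambda(v)}. \tag{3.8}$$

Call $v$ *spread* if $\Lambda(w)\le q^{-8r}\Lambda(v)$ for every descendant $w$ lying $r\ge1$ levels below $v$. Suppose that $v$ is spread, $w$ is a child of $v$, and $w'$ lies in the subtree of $w$. Summing (3.8) along the path from $w$ to $w'$ gives, on the time interval of $w'$,

$$d(O_{w'},O_w)\lesssim q^{-2}\sqrt{\Lambda(v)}. \tag{3.9}$$

The next lemma says that, during a spread call, the prediction and the correction keep almost the same distance from a remote trajectory.

**Lemma 3.4.** *Let $v$ be a spread non-leaf call in the subtree of a call with twin $\tilde w$. Put $P=O_{\tilde w}$ and $\rho=d(x_v,P)$. If*

$$\Lambda(v)+D^P(v)\le q^{-8}\rho\sqrt{\Lambda(v)}, \tag{3.10}$$

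*then the points $y_i,z_i$ of $v$ satisfy*

$$|d(y_i,P)-\rho|+|d(z_i,P)-\rho|\lesssim q^{-3}\sqrt{\Lambda(v)},\qquad0\le i\le R.$$

**Proof.** Write $H=\Lambda+D^P$. Condition (3.10) implies $\sqrt{\Lambda(v)}\le q^{-8}\rho$. By (3.8) and (3.9), the points $y_R,z_R$ of every non-leaf call $w$ in the subtree of $v$ are within $2\rho$ of $P$. Therefore

$$|g_w^P|\le4\rho\delta_w\le4q^{-1}\rho\sqrt{\Lambda(w)}.$$

Let $G(w)$ be the sum of $(g^P)^2$ over the non-leaf calls strictly below $w$. Applying (3.5) to the two full strings of children of $w$ gives a second bound,

$$|g_w^P|\lesssim q^2H(w)+q\sqrt{G(w)}.$$

If $0\le g\le A+B$ and $g\le A'$, with $A,B\ge0$, then $g^2\le2AA'+B^2$. Hence

$$(g_w^P)^2\lesssim q\rho\sqrt{\Lambda(w)}\,H(w)+q^2G(w).$$

Let $G_r$ be the sum of $(g_w^P)^2$ over the non-leaf calls $r$ levels below $v$. At that level, $\sqrt{\Lambda(w)}\le q^{-4r}\sqrt{\Lambda(v)}$, and $\sum_wH(w)\le q^{2r}H(v)$ by (3.4). Thus

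$$G_r\lesssim q^{1-2r}\rho\sqrt{\Lambda(v)}\,H(v)+q^2\sum_{r'>r}G_{r'}.$$

Induction from the deepest level gives $G_r\lesssim q^{1-2r}\rho\sqrt{\Lambda(v)}\,H(v)$. Summing over $r\ge1$ and using (3.10), we obtain $G(v)\lesssim q^{-9}\rho^2\Lambda(v)$. One more application of (3.5) gives

$$|d(y_i,P)^2-\rho^2|\lesssim q^2H(v)+q\sqrt{G(v)}\lesssim q^{-3}\rho\sqrt{\Lambda(v)},$$

and the same holds for $z_i$. Dividing by $\rho$ completes the proof. □

For a call of height $j$, set

$$\Lambda_0(v)=(2R/q^2)^j\epsilon_v,\qquad\lambda(v)=\Lambda(v)/\Lambda_0(v).$$

For each child $w$ of $v$,

$$\omega_w\Lambda_0(w)\le\frac{\Lambda_0(v)}{2R},\qquad\Lambda_0(w)\le q^{-20}\Lambda_0(v). \tag{3.11}$$

Leaves have $\lambda=1$. Without the terms $q^2\delta_v^2$ in (3.4), every call would have $\lambda\le1$. The key estimate bounds the loss caused by these terms.

**Proposition 3.1.** *On $\mathcal G$, the root satisfies $\lambda\le q^{71(n+1)}$.*

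**Proof.** Suppose the contrary. We construct a path down the tree and find $n+1$ almost orthogonal vectors along it.

*Step 1: selecting a child.* Suppose that a set $\mathcal C$ of children of $v$ satisfies $\sum_{w\in\mathcal C}\omega_w\Lambda(w)\ge\mu\Lambda(v)$, and that a list of at most $J$ trajectories is given. Then some $w\in\mathcal C$ satisfies

$$\omega_w\Lambda(w)\ge\frac{\mu\Lambda(v)}{8R},\qquad\frac{D^P(w)}{\Lambda(w)}\le\frac{4J}\mu\,\frac{D^P(v)}{\Lambda(v)}\quad\text{for all listed }P. \tag{3.12}$$

Indeed, the children violating the first inequality contribute at most $\mu\Lambda(v)/4$ to the sum. By (3.4), those violating the second contribute at most $\mu\Lambda(v)/(4J)$ for each $P$. By (3.11), the selected child has $\lambda(w)\ge\mu\lambda(v)/4$.

*Step 2: the path.* Start at the root with an empty list. From a non-leaf call $v$, move as follows.

(a) If $v$ is not spread, move to a descendant $w$, lying $r$ levels below, with $\Lambda(w)>q^{-8r}\Lambda(v)$. Then $\lambda$ increases, by (3.11). Since $D^P(w)\le q^{2r}D^P(v)$, each ratio $D^P/\Lambda$ grows by at most the factor $q^{10r}$.

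(b) If $v$ is spread and $q^2\delta_v^2<\Lambda(v)/2$, apply Step 1 to all children, with $\mu=1/2$. Then $\lambda$ falls by at most the factor $8$.

(c) Otherwise call $v$ *active*. Let $i_0$ be the last index with $d(y_i,z_i)\le\delta_v/2$, and let $\mathcal C$ consist of the children with index greater than $i_0$. Compare the two strings in $\mathcal C$ with the trajectories from $y_{i_0}$ and $z_{i_0}$. By (3.6),

$$\delta_v/2\lesssim q\Big(\sum_{w\in\mathcal C}\Lambda(w)\Big)^{1/2}.$$

Since $\omega_w\ge q^{-2}$ and $\delta_v^2\ge\Lambda(v)/(2q^2)$, Step 1 applies with $1/\mu\lesssim q^6$. Move to the selected child $w$, and add $P=O_{\tilde w}$ to the list, where $\tilde w$ is the twin of $w$.

*Step 3: estimates at an active call.* Keep the notation of (c). The outputs of $w$ and $\tilde w$ are more than $\delta_v/2$ apart. Since $v$ is spread, (3.8) shows that their distances from $O_w$ and $P$, respectively, are $\lesssim q^{-3}\sqrt{\Lambda(v)}$. The distance between their inputs is $\lesssim q^2\sqrt{\Lambda(v)}$. As $d(O_w,P)$ is non-increasing, throughout the time interval of $w$ we have

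$$\frac{\sqrt{\Lambda(v)}}{4q}\le d(O_w,P)\lesssim q^2\sqrt{\Lambda(v)}. \tag{3.13}$$

By (3.6), $D^P(w)\lesssim q^4\Lambda(v)$, and by (3.12), $\Lambda(v)\lesssim q^{28}\Lambda(w)$. Every later move multiplies $D^P/\Lambda$ by at most $q^{10}$ per level. Hence a call $v'$ on the path, lying $r\ge1$ levels below $v$, satisfies

$$D^P(v')\lesssim q^{22+10r}\Lambda(v').$$

By (3.9) and (3.13), $\rho=d(x_{v'},P)$ is at least $\sqrt{\Lambda(v)}/(8q)$. Using (3.11), we conclude that

$$\frac{\Lambda(v')+D^P(v')}{\rho\sqrt{\Lambda(v')}}\lesssim q^{23+10r}\sqrt{\frac{\Lambda(v')}{\Lambda(v)}}\le q^{23}\sqrt{\frac{\lambda(v')}{\lambda(v)}}. \tag{3.14}$$

*Step 4: separated active calls.* The path ends at a leaf, where $\lambda=1$, and moves (a) and (b) together lower $\lambda$ by at most the factor $8^J$. So the path contains active calls. The first has $\lambda>8^{-J}q^{71(n+1)}$, and the last has $\lambda\le q^7$. From one active call to the next, $\lambda$ falls by at most the factor $q^7$.

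For $k=1,\dots,n+1$, let $v_k$ be the first active call with $\lambda\le q^{71(n+2-k)}$. Then $\lambda(v_k)>q^{71(n+2-k)-7}$. These calls are therefore distinct, occur in order, and satisfy

$$\lambda(v_l)\le q^{-64}\lambda(v_k),\qquad l>k. \tag{3.15}$$

*Step 5: almost orthogonality.* Write $\Lambda_k=\Lambda(v_k)$. Let $w_k$ and $P_k$ be the child and trajectory chosen at $v_k$, and put $O_k=O_{w_k}$. Fix $l>k$ and let $\rho=d(x_{v_l},P_k)$. By (3.14) and (3.15), Lemma 3.4 applies to $v_l$ and $P_k$.

Thus the inputs and outputs of $w_l$ and its twin are at distance $\rho$ from $P_k$, up to an error $\lesssim q^{-3}\sqrt{\Lambda_l}$. By (3.8), the endpoints of $O_l$ and $P_l$ differ from those outputs by $\lesssim q^{-3}\sqrt{\Lambda_l}$. Distances between trajectories are monotone, so throughout the time interval of $w_l$,

$$|d(O_l,P_k)-\rho|+|d(P_l,P_k)-\rho|\lesssim q^{-3}\sqrt{\Lambda_l}. \tag{3.16}$$

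Fix a time $t$ in the interval of $w_{n+1}$, and put

$$a_k=e^{-2t}(P_k(t)-O_k(t)),\qquad b=e^{-2t}(O_l(t)-P_k(t)).$$

By (3.13), (3.16) and $\sqrt{\Lambda_l}\le q^{-8}\rho$,

$$2|\langle a_l,b\rangle|\le\big|\|b+a_l\|^2-\|b\|^2\big|+\|a_l\|^2\lesssim q^{-3}\rho\sqrt{\Lambda_l}\lesssim q^{-2}\|a_l\|\,\|b\|.$$

By (3.9) and (3.13),

$$\|b+a_k\|=d(O_l,O_k)\lesssim q^{-1}\|a_k\|.$$

It follows that $|\langle a_k,a_l\rangle|\lesssim q^{-1}\|a_k\|\,\|a_l\|$. For large $q$, the Gram matrix of the unit vectors $a_k/\|a_k\|$ is strictly diagonally dominant. Hence $a_1,\dots,a_{n+1}$ are linearly independent in $\mathbb R^n$, which is impossible. □

**Theorem 3.1.** *For every $n$ there is a constant $C_n$ with the following property. For every $N\ge1$ there is a randomized algorithm which, on every problem satisfying Assumption 2.1, makes at most $N$ oracle calls in expectation and returns $\widehat x\in\Omega$ with*

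$$\big(\mathbb E\|\widehat x-u(1)\|^2\big)^{1/2}\le C_nN^{-71/70}.$$

*For large $N$, it is Algorithm 3.2 with a suitable $q$.*

**Proof.** At the root, $\Lambda_0=(2R/q^2)^J\epsilon_0\le q^{-136J}$. By (3.8) and Proposition 3.1, on $\mathcal G$ we have

$$\|\widehat x-u(1)\|\lesssim q^{1+71(n+1)/2-68J}.$$

For large $q$, the error on $\mathcal G$ is therefore at most $q^{37(n+1)-68J}$. Outside $\mathcal G$ it is at most $e^2$ by Lemma 3.2, and the probability of this case decays faster than any power of $q$. Since $J=900(n+1)$ and $68-37/900>67\cdot71/70$, the root mean square error is at most $2(q^{67J})^{-71/70}$.

Choose the largest $q$ with $C4^Jq^{67J}\le N$, where $C$ is the constant of Lemma 3.2. This proves the claim when $N$ exceeds a threshold depending only on $n$. Below the threshold, return $x^0$, whose error is at most one, and enlarge $C_n$. □

**Corollary 3.1.** *Suppose that $T(\cdot,\xi)$ satisfies Assumption 2.1 for almost every $\xi$. Draw one batch of $B$ independent samples, and run the algorithm with their average $\widehat T$ in place of $F$. Then*

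$$\big(\mathbb E\|\widehat x-u(1)\|^2\big)^{1/2}\le C_nN^{-71/70}+eB^{-1/2}.$$

**Proof.** Conditionally on the batch, Theorem 3.1 applies to the solution $\widehat u$ driven by $\widehat T$. Monotonicity of $\mathcal N_\Omega$ and Gronwall's inequality give

$$\|\widehat u(1)-u(1)\|\le e\int_0^1\|\widehat T(u(t))-F(u(t))\|\,dt.$$

Since $u$ is deterministic, the integrand has root mean square at most $B^{-1/2}$. □

## 4. Worst-case examples

We now combine the indistinguishability arguments of information-based complexity [7] with a family of constraint sets. The operator is constant and known, so the whole difficulty comes from the constraints.

Let $M=2N$, $h=1/(12M)$ and $a_j=(3j-1)h$ for $j=1,\dots,M$. Write points as $(a,b,z)\in\mathbb R\times\mathbb R\times\mathbb R^k$. Given coordinate vectors $e_j\in\mathbb R^k$ and $0<\gamma\le1$, define the affine functions

$$\ell_j(a,z)=\frac{a^2}2+\frac{h^2-(a-a_j)^2}2-\gamma\langle e_j,z\rangle.$$

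For $\Theta\subset\{1,\dots,M\}$, put

$$f_\Theta=\max\{a^2/2,\ \ell_j\ (j\in\Theta)\},\qquad\Omega_\Theta=\{(a,b,z):z\ge0,\ b\ge f_\Theta(a,z)\}.$$

Take $F\equiv(-1/2,1/2,0)$ and $x^0=0$.

**Lemma 4.1.** *(i) For each query point there is an index $j$, independent of $\Theta$, such that its projection onto $\Omega_\Theta$ depends on $\Theta$ only through whether $j\in\Theta$.*

*(ii) Along the solution, each coordinate of $z$ is non-decreasing. A coordinate that occurs in no $\ell_j$ with $j\in\Theta$ stays zero. If $j\in\Theta$ and $\gamma\langle e_j,z(1)\rangle<h^2/4$, then before time $1$ the quantity $\langle e_j,z\rangle$ gains at least $\gamma h/2$ while $|a-a_j|\le h/2$.*

**Proof.** (i) The caps $K_j=\Omega_\emptyset\cap\{b\le\ell_j\}$ lie in the disjoint slabs $|a-a_j|\le h$. Let $y$ be the projection of the query onto $\Omega_\emptyset$. If $y$ lies in no cap, or in $K_j$ with $j\notin\Theta$, then the answer is $y$.

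If $y\in K_j$ and $j\in\Theta$, the projection onto $\Omega_{\{j\}}$ satisfies $b=\ell_j$. It therefore lies in $K_j$, satisfies all the other constraints, and is the answer.

(ii) Rescale time so that the force is $(1,-1,0)$ and the horizon is $1/2$. Almost everywhere,

$$\dot a=1-\kappa\alpha,\qquad\dot b=-1+\kappa,\qquad\dot z=\kappa\gamma p+\zeta.$$

Here $(\alpha,-\gamma p)\in\partial f_\Theta$ with $p\ge0$, and $\kappa,\zeta\ge0$ are the multipliers of $b\ge f_\Theta$ and $z\ge0$. Since $\dot z_i=0$ almost everywhere on $\{z_i=0\}$, we have $\zeta=0$ almost everywhere. This proves the first two statements.

By Lemma 2.1, the normal part of the force has norm at most $\sqrt2$, so $\kappa\le\sqrt2$. While $a\le1/4$ we have $\alpha\le1/4$ and thus $\dot a\ge1/2$. Hence $a\ge0$, $\alpha\ge0$ and $\dot a\le1$ during this period. The solution crosses every window $|a-a_j|\le h/2$ before time $1/2$ and spends time at least $h$ in each.

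The solution stays on $b=f_\Theta$, because $b-f_\Theta$ starts at zero and decreases whenever it is positive. Under the stated condition, $\ell_j$ is the only active piece of $f_\Theta$ in the $j$-th window. Differentiating $b=\ell_j$ there gives

$$\kappa=\frac{1+a_j}{1+a_j^2+\gamma^2}\ge\frac12.$$

Thus $\langle e_j,\dot z\rangle\ge\gamma/2$ in that window. □

**Example 1: deterministic algorithms in three dimensions**

**Theorem 4.1.** *For every deterministic algorithm using at most $N$ projections, there is a problem in $\mathbb R^3$ with constant $F$, satisfying Assumption 2.1, on which its error is at least $1/(2304N)$.*

**Proof.** Take $k=1$, $e_j=1$ and $\gamma=h$. Run the algorithm on $\Omega_\emptyset$, and let $\Theta$ consist of the indices associated with none of its queries. Then $|\Theta|\ge N$, and the algorithm returns the same point on $\Omega_\Theta$.

On $\Omega_\emptyset$ we have $z(1)=0$. On $\Omega_\Theta$, Lemma 4.1 gives either $z(1)\ge h/4$ or $z(1)\ge Nh^2/2=h/48$. One of the two errors is therefore at least $h/96=1/(2304N)$. □

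**Example 2: randomized algorithms in high dimension**

**Theorem 4.2.** *For every randomized algorithm using at most $N$ projections in expectation, there is a problem in $\mathbb R^{2N+2}$ with constant $F$, satisfying Assumption 2.1, on which its root mean square error is at least $1/(960N)$.*

**Proof.** Take $k=M$, let $e_j$ be the $j$-th coordinate vector, and put $\gamma=\sqrt h$. By Lemma 4.1, $z_j(1)=0$ for $j\notin\Theta$ and $z_j(1)\ge h^{3/2}/4$ for $j\in\Theta$.

Choose $\Theta$ uniformly at random. For a fixed random seed, suppose that $j$ is associated with no query. Changing whether $j\in\Theta$ then leaves the run unchanged, and the squared error in $z_j$, averaged over the two cases, is at least $h^3/64$.

The expected number of such indices is at least $N$. Hence the mean square error, averaged over $\Theta$, is at least $Nh^3/64\ge(960N)^{-2}$. Some $\Theta$ attains this bound. □

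## 5. Conclusion

This paper determines when projection algorithms can follow the dynamics of a variational inequality with order greater than one on general convex sets.

(i) Deterministic algorithms cannot, already in three dimensions and for a constant operator.

(ii) Randomized algorithms cannot do so with a constant independent of the dimension.

(iii) In every fixed dimension, random offset weights applied recursively attain order $71/70$, uniformly over all closed convex sets.

The result concerns the complexity of following the dynamics, not the speed of convergence to a solution of (1.1). The constant $C_n$ in our proof is far too large for practical use, and we have not optimized the exponent. For $n\ge2$, the unconstrained lower bound [9] places the optimal randomized order between $71/70$ and $3/2$. Its exact value, and a practical algorithm attaining it, remain open.

## References

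[1] J. Bastien and M. Schatzman, *Numerical precision for differential inclusions with uniqueness*, ESAIM Math. Model. Numer. Anal. 36 (2002), 427–460.

[2] F. Bernicot and J. Venel, *Convergence order of a numerical scheme for sweeping process*, arXiv:1009.2837, (2010).

[3] H. Brezis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, (1973).

[4] T. H. Cao and H. Saoud, *Convergence and stability of a catching-up algorithm for differential inclusions with maximally monotone operators*, arXiv:2604.10774, (2026).

[5] T. Daun, *On the randomized solution of initial value problems*, J. Complexity 27 (2011), 300–311.

[6] P. Dupuis and A. Nagurney, *Dynamical systems and variational inequalities*, Ann. Oper. Res. 44 (1993), 7–42.

[7] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, (1988).

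[8] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. 56 (2008), 607–617.

[9] S. Heinrich and B. Milla, *The randomized complexity of initial value problems*, J. Complexity 24 (2008), 77–88.

[10] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, *Time-uniform Chernoff bounds via nonnegative supermartingales*, Probab. Surv. 17 (2020), 257–317.

[11] B. Kacewicz, *Almost optimal solution of initial-value problems by randomized and quantum algorithms*, J. Complexity 22 (2006), 676–690.

[12] T. Li, X. Cai, and D. Han, *A resampling-free stochastic projection contraction algorithm for solving stochastic variational inequalities*, Numer. Math. Theor. Meth. Appl. (2026), doi:10.4208/nmtma.OA-2025-0068.

[13] T. Li, D. Han, T. Wang, and X. Cai, *Research on the descent direction of prediction correction algorithms for pseudo-convex/convex optimization problems*, arXiv:2512.04575, (2025).

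[14] D. McLeish, *A general method for debiasing a Monte Carlo estimator*, Monte Carlo Methods Appl. 17 (2011), 301–315.

[15] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations 26 (1977), 347–374.

[16] R. H. Nochetto, G. Savaré, and C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math. 53 (2000), 525–589.

[17] A. Pozharskiy, A. Nurkanović, and M. Diehl, *Finite elements with switch detection for numerical optimal control of projected dynamical systems*, arXiv:2404.05367, (2024).

[18] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015), 1026–1043.

[19] J. Rulla, *Error analysis for implicit approximations to solutions to Cauchy problems*, SIAM J. Numer. Anal. 33 (1996), 68–87.
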